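# The Minimax Group PAC Rate of Multi-Agent Pessimistic Model-Based Reinforcement Learning on Every Communication Graph

Claude

*Autonomous unpublished manuscript*

**Abstract—** Pessimistic Model-Based Reinforcement Learning (MBRL) lets Connected Autonomous Vehicles (CAVs) learn from data with partial coverage, and sample exchange enlarges each vehicle's dataset. However, the existing group Probably Approximately Correct (PAC) bound for this setting has a constant error floor. Applying a single-agent guarantee to each vehicle removes the floor but is still not optimal. We determine the minimax group PAC rate, up to universal constants, for every time-varying communication graph, every sample size and every failure probability $\delta\le1/16$. The rate is the value of a convex program that balances the use of each data batch across the fleet. Model complexity enters through a likelihood dimension, which is at most logarithmic in the size of a finite class. We propose `LB-PMBRL`, a load-balanced pessimistic actor-critic method that attains this rate, and we prove a matching lower bound for all algorithms. As a consequence, every graph pays no more for $\ln(1/\delta)$ than a fully connected one, a guarantee that max-min optimization over confidence sets cannot achieve. For finite classes, we also determine the minimax expected group gap.

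**Index Terms—** Multi-agent model-based reinforcement learning, partial coverage, group PAC guarantee, minimax lower bound.

## 1 Introduction

Connected Autonomous Vehicles (CAVs) must learn control policies from driving data that are costly to collect and cover only part of the state space. Two remedies complement each other. Pessimistic Model-Based Reinforcement Learning (MBRL) guards against poorly covered regions [2], [3], and vehicle-to-vehicle links let neighbors share samples. The natural measure of success is then the *group gap*, the sum of the suboptimalities of all vehicles.

Wen, Li, Xu and Zhao [1] combine the two remedies in `MA-PMBRL`. Their main theorem bounds the group gap of $I$ vehicles after $k$ episodes of length $H$. Its square-root term has order

$$\frac{|\mathcal A|R_{\max}}{(1-\gamma)^4}\sqrt{\frac{C_{\pi^*}\,\bar\chi I\ln(|\mathcal M|/\delta)}{kH}},$$

where $C_{\pi^*}$ is a concentrability coefficient and $\bar\chi$ is the largest clique cover number of the communication graphs. However, the bound also contains a fourth-root term and a constant term of at least $2\sqrt2|\mathcal A|IR_{\max}(1-\gamma)^{-3}$, so it does not tend to zero with more data.

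A stronger benchmark follows by running `CPPO` [2] on each vehicle and taking a union bound. If vehicle $i$ holds $n_i$ transitions and $C_{\pi^*}\le C$, the group gap is

$$O\Bigg(\frac{R_{\max}}{(1-\gamma)^2}\sum_{i=1}^I\sqrt{\frac{C\ln(I|\mathcal M|/\delta)}{n_i}}\Bigg).\tag{1}$$

This is the best guarantee we know under the coverage condition of [1]. Nevertheless, it charges every vehicle for the full confidence level and the full complexity of the class. In this paper, we show that both charges can be shared across the fleet, and we determine how far. Table 1 lists the notation. Our contributions are as follows.

- **The minimax rate on every graph.** We define a convex program with value $\Psi$, which depends on the class through a dimension $D\le\max\{1,\ln|\mathcal M|\}$. Given $C$, $D$ and the contact pattern, `LB-PMBRL` has group gap at most $4R_{\max}\Psi/(1-\gamma)$ plus a vanishing optimization error (Theorem 1). In the worst case, no algorithm improves on this by more than a universal constant (Theorem 2).
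- **A confidence term that does not depend on the graph.** With $\bar\alpha\le\bar\chi$ the average independence number, the rate is at most
$$O\Bigg(\frac{R_{\max}}{(1-\gamma)^2}\sqrt{\frac{CI\,(\bar\alpha\ln|\mathcal M|+\ln(1/\delta))}{kH}}\Bigg).\tag{2}$$
On bounded-degree regular graphs, max-min optimization over confidence sets can need more samples by a factor of order $\min\{I,\ln(1/\delta)\}$ (Proposition 1).
- **The minimax expected gap for finite classes.** Its network factor is $\big(\sum_{i,i'}1/\max\{n_i,n_{i'}\}\big)^{1/2}$ (Theorem 3). This can be smaller than the factor $\sum_i n_i^{-1/2}$ in Eq. (1) by an unbounded ratio, so the benchmark is loose even at constant $\delta$.

**Table 1. Key notation.**

| Notation | Description |
|---|---|
| $I,k,H$ | Numbers of vehicles, episodes and transitions per episode |
| $S_i,\ n_i=H\lvert S_i\rvert$ | Batches and number of transitions held by vehicle $i$ |
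| $T,\ \mathcal M$ | True model and model class |
| $C,\ D$ | Bounds on concentrability and likelihood dimension |
| $\kappa,\ h,\ u$ | $\sqrt C/(1-\gamma)$, $\ H/\kappa^2$ and $\ln(1/\delta)$ |
| $w_{ie}$ | Weight that vehicle $i$ gives to batch $e$ |
| $\Delta_G,\ \Psi$ | Group gap and value of the load-balancing program |

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 describes the algorithm, and Section 5 proves the upper and lower bounds. Section 6 evaluates them on specific networks, and Section 7 concludes.

## 2 Related Works

### 2.1 Multi-Agent Reinforcement Learning with Sample Exchange

Graph parameters are the usual way to quantify cooperation. For example, [4] bounds group regret through clique covers, and [1] carries this argument over to pessimistic MBRL. The independence number appears in cooperative bandits [5], and its use in place of a clique cover is not our idea. In federated offline RL, [6] proves a speedup for tabular problems, while [7] studies how a server should weight its clients. These two works learn one policy at a server. In contrast, we study many policies learned from overlapping datasets, whose errors are dependent.

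### 2.2 Model-Based Reinforcement Learning

`CPPO` [2] introduced the coverage coefficient used here, and [3] pairs its constrained critic with mirror ascent. Sharper horizon dependence is known under other coverage conditions, for tabular models [8] and general model classes [9]. Recent work on value-function classes settles horizon questions [10] and develops a decision-estimation framework [11]. All of these results concern a single learner.

We borrow several tools. The penalized critic with an exponential-weights actor follows [12], and likelihood penalties appear in [13]. Exponential-moment analyses of the likelihood go back at least to [14]. We handle overlapping data with Finner's inequality [15], in the spirit of read-$k$ tail bounds [16]. Section 5.5 uses a pessimistic form of value-tilted posterior updating [17] and the cumulative-risk argument of [18]. Our lower bounds use Assouad's method [19] and concern minimax quantiles in the sense of [20]. The new elements are the load-balancing program, the conversion of its dual solution into a hard instance, and the resulting group rates.

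## 3 Preliminaries and System Model

### 3.1 Preliminaries

#### 3.1.1 Parallel Markov decision processes

Each vehicle controls its own copy of a Markov Decision Process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, initial distribution $\mu_0$ and discount factor $\gamma$. A model $T'$ specifies the joint law of the reward and the next state. For a transition $z=(s,a,r,s')$, we write $T'(z)$ for the density $T'(r,s'\mid s,a)$ with respect to a common measure. The class $\mathcal M$ is fixed before the data are drawn, and suprema over it are assumed measurable.

Rewards lie in $[-R_{\max},R_{\max}]$. We rescale them affinely to $[0,1-\gamma]$, so that $V_{T',\pi}(s)$ and $Q_{T',\pi}(s,a)$ lie in $[0,1]$. **Gaps below are in these units**, and multiplying by $2R_{\max}/(1-\gamma)$ restores the original ones. We write $V_{T',\pi}$ for the value from $\mu_0$. We fix an optimal stationary policy $\pi^*$ of the true model $T$ and denote its normalized occupancy measure by $d^*$.

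#### 3.1.2 Coverage and model complexity

A logged transition has $(s,a)\sim\rho$ and $(r,s')\sim T(\cdot\mid s,a)$, where $\rho$ is unknown. With TV the total variation distance, put

$$\varepsilon(T')^2=\mathbb E_{\rho}\,\mathrm{TV}\big(T'(\cdot\mid s,a),T(\cdot\mid s,a)\big)^2 .$$

**Definition 1** (Concentrability coefficient [2]). $C_{\pi^*}$ is the smallest $c\ge0$ such that $\mathbb E_{d^*}\mathrm{TV}(T'(\cdot\mid s,a),T(\cdot\mid s,a))^2\le c\,\varepsilon(T')^2$ for all $T'\in\mathcal M$.

The standard inequality $\int\sqrt{pq}\le\sqrt{1-\mathrm{TV}(p,q)^2}$ gives

$$\mathbb E\sqrt{T'(z)/T(z)}\le1-\tfrac12\varepsilon(T')^2.\tag{3}$$

**Definition 2** (Likelihood dimension). Let $Y_z(T')=\frac12\ln\frac{T'(z)}{T(z)}+\frac14\varepsilon(T')^2$. A number $D\ge1$ is *admissible* if, for all $n\le IkH$ and independent logged transitions $z_1,\dots,z_n$,

$$\mathbb E\sup_{T'\in\mathcal M}\exp\Big(\sum_{t=1}^nY_{z_t}(T')\Big)\le e^D .$$

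By Eq. (3), $\mathbb E e^{Y_z(T')}\le1$. Bounding the supremum by a sum shows that $D=\max\{1,\ln|\mathcal M|\}$ is admissible for every finite class. Lemma 4 covers infinite classes.

### 3.2 System Model

In episode $\ell\in[k]$, vehicle $j$ logs a *batch* $e=(j,\ell)$ of $H$ transitions. It sends the batch to its neighbors in an undirected graph $\mathcal G_\ell$, as in [1]. Vehicle $i$ therefore holds

$$S_i=\{(j,\ell): j=i\text{ or }j\text{ is adjacent to }i\text{ in }\mathcal G_\ell\}.\tag{4}$$

Let $\alpha_\ell$ be the independence number of $\mathcal G_\ell$, and let $\bar\alpha=\frac1k\sum_\ell\alpha_\ell$.

An *algorithm* maps the batches in $S_i$ to a policy $\hat\pi^{(i)}$ for each $i$. It may use $\mathcal M$, all the sets $S_j$, and shared randomness independent of the data. Its group gap is

$$\Delta_G=\sum_{i=1}^I\big(V_{T,\pi^*}-V_{T,\hat\pi^{(i)}}\big).$$

When $\hat\pi^{(i)}$ is a uniform mixture of iterates, $\Delta_G$ dominates the best-iterate gap of [1].

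Theorems 1–3 hold for arbitrary sets $S_i\subseteq[I]\times[k]$ that contain vehicle $i$'s own batches. In particular, $S_i$ may consist of all batches that can reach $i$ along a time-respecting path. The lower bounds then apply to every communication protocol.

## 4 The `LB-PMBRL` Algorithm

### 4.1 Load-Balanced Model Learning

Vehicle $i$ gives weight $w_{ie}\ge0$ to batch $e$, with $w_{ie}=0$ for $e\notin S_i$. It scores a model by

$$\mathcal L_i(T')=\frac12\sum_{e:\,w_{ie}>0}w_{ie}\sum_{z\in e}\ln T'(z).$$

The weights are chosen to minimize the convex function

$$F(w)=\sum_{i=1}^I\Big[\frac1{1+h\|w_i\|_1}+D\|w_i\|_\infty\Big]+u\max_e\sum_{i=1}^Iw_{ie},\qquad \Psi=\Psi(D,u)=\min_wF(w).\tag{5}$$

The first term rewards reliance on data, and the second discourages a vehicle from relying on few batches. The third charges for the largest *load* on a batch, because one atypical batch can mislead everyone who uses it. The program does not depend on the samples.

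### 4.2 Penalized Pessimistic Actor-Critic

Given $\pi_t$, the critic returns $T_t\in\mathcal M$ with

$$V_{T_t,\pi_t}-\mathcal L_i(T_t)\le\inf_{T'\in\mathcal M}\{V_{T',\pi_t}-\mathcal L_i(T')\}+\zeta,\tag{6}$$

where $\zeta\ge0$ is a tolerance. As in the analyses of [1] and [3], this minimization is treated as an oracle. The actor runs for $N_i$ iterations with the update

$$\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp\big(\eta_iQ_{T_t,\pi_t}(s,a)\big),\qquad\eta_i=\sqrt{8\ln|\mathcal A|/N_i}.\tag{7}$$

> **Algorithm 1: `LB-PMBRL` at vehicle $i$**
> 1. Exchange batches as in Eq. (4), and form $\mathcal L_i$ from the weights $w_i$.
> 2. Let $\pi_1$ be the uniform policy.
> 3. For $t=1,\dots,N_i$, compute $T_t$ by Eq. (6) and $\pi_{t+1}$ by Eq. (7).
> 4. Output $\hat\pi^{(i)}$, which draws one of $\pi_1,\dots,\pi_{N_i}$ uniformly and follows it.

## 5 Theoretical Guarantees of `LB-PMBRL`

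### 5.1 Methodology

We use the sampling model of [1].

**Assumption 1** (Data collection). The $IkH$ logged transitions are i.i.d., and the sets $S_i$ are fixed independently of them.

**Assumption 2** (Model class). $T\in\mathcal M$, $C\ge\max\{1,C_{\pi^*}\}$, and $D$ is admissible.

Fix a vehicle and write $V_t=V_{T_t,\pi_t}(\cdot)$ and $Q_t=Q_{T_t,\pi_t}$. Telescoping along a trajectory of $\pi^*$ in $T$ gives

$$V_{T,\pi^*}-V_{T_t,\pi_t}=\tfrac1{1-\gamma}\,\mathbb E_{d^*}\mathbb E_T\big[r+\gamma V_t(s')-V_t(s)\big].$$

Since $Q_t(s,a)=\mathbb E_{T_t}[r+\gamma V_t(s')]$, the gap of $\pi_t$ splits into three parts:

$$V_{T,\pi^*}-V_{T,\pi_t}=\underbrace{\frac{\mathbb E_{d^*}(\mathbb E_T-\mathbb E_{T_t})[r+\gamma V_t(s')]}{1-\gamma}}_{\Delta_{a,t}}+\underbrace{\frac{\mathbb E_{d^*}[Q_t(s,a)-V_t(s)]}{1-\gamma}}_{\Delta_{b,t}}+\underbrace{V_{T_t,\pi_t}-V_{T,\pi_t}}_{\Delta_{c,t}}.\tag{8}$$

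We bound these parts without conditioning on any confidence event. Probability enters only after summing over the fleet.

### 5.2 Bound for Each Agent

#### 5.2.1 Bounding $\Delta_{a,t}$

The quantity $r+\gamma V_t(s')$ lies in $[0,1]$. Jensen's inequality and Definition 1 give

$$\Delta_{a,t}\le\tfrac1{1-\gamma}\,\mathbb E_{d^*}\mathrm{TV}(T_t,T)\le\kappa\,\varepsilon(T_t).$$

The same computation, with $\pi^*$ in place of $\pi_t$ and any model in place of $T_t$, gives

$$V_{T,\pi^*}-V_{T',\pi^*}\le\kappa\,\varepsilon(T')\qquad\text{for all }T'\in\mathcal M.\tag{9}$$

#### 5.2.2 Bounding $\Delta_{b,t}$

At each state, Eq. (7) is exponential weighting with gains in $[0,1]$. The measure $d^*$ does not depend on $t$, so Lemma 2 yields

$$\frac1{N_i}\sum_{t=1}^{N_i}\Delta_{b,t}\le\frac1{1-\gamma}\sqrt{\frac{\ln|\mathcal A|}{2N_i}}.$$

#### 5.2.3 Bounding $\Delta_{c,t}$

Let $Y_e=\sum_{z\in e}Y_z$ and $X_i=\sup_{T'}\sum_ew_{ie}Y_e(T')$. Taking $T'=T$ shows that $X_i\ge0$. Comparing $T_t$ with $T$ in Eq. (6), we get

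$$\Delta_{c,t}\le\mathcal L_i(T_t)-\mathcal L_i(T)+\zeta\le X_i-\tfrac14H\|w_i\|_1\varepsilon(T_t)^2+\zeta .$$

Put $x=h\|w_i\|_1$. If $x\ge1$, then for every $\varepsilon$,

$$\kappa\varepsilon-\tfrac14H\|w_i\|_1\varepsilon^2\le\frac1x\le\frac2{1+x}.$$

If $x<1$, then $2/(1+x)>1$ already exceeds any gap. Averaging Eq. (8) over $t$ proves the following lemma.

**Lemma 1.** Almost surely,

$$V_{T,\pi^*}-V_{T,\hat\pi^{(i)}}\le\frac2{1+h\|w_i\|_1}+X_i+\zeta+\frac1{1-\gamma}\sqrt{\frac{\ln|\mathcal A|}{2N_i}} .$$

### 5.3 Group PAC Bounds

It remains to control $\sum_iX_i$. Decompose each weight vector along its level sets as

$$w_i=\sum_lc_{il}\mathbf 1_{A_{il}},\qquad c_{il}>0,\quad A_{il}\ne\emptyset,\quad\sum_lc_{il}=\|w_i\|_\infty .$$

Let $Z_A=\sup_{T'}\sum_{e\in A}Y_e(T')$. Then $X_i\le\sum_lc_{il}Z_{A_{il}}$. The variable $Z_A$ depends only on the batches in $A$, and $\mathbb Ee^{Z_A}\le e^D$.

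Let $\tau=\max_e\sum_iw_{ie}$. If $\tau=0$, every $X_i$ vanishes. Otherwise, for each batch $e$,

$$\sum_{(i,l):\,e\in A_{il}}\frac{c_{il}}\tau=\frac1\tau\sum_iw_{ie}\le1 .$$

Finner's inequality (Lemma 3) therefore applies with exponents $c_{il}/\tau$:

$$\mathbb E\exp\Big(\frac1\tau\sum_iX_i\Big)\le\prod_{i,l}\big(\mathbb Ee^{Z_{A_{il}}}\big)^{c_{il}/\tau}\le\exp\Big(\frac D\tau\sum_i\|w_i\|_\infty\Big).$$

By Markov's inequality, with probability at least $1-\delta$,

$$\sum_iX_i\le D\sum_i\|w_i\|_\infty+u\tau.\tag{10}$$

Summing Lemma 1 and inserting Eq. (10) proves the main upper bound.

**Theorem 1** (Group PAC bound for `LB-PMBRL`). Under Assumptions 1 and 2, for any fixed weights $w$, with probability at least $1-\delta$,

$$\Delta_G\le2F(w)+I\zeta+\frac1{1-\gamma}\sum_{i=1}^I\sqrt{\frac{\ln|\mathcal A|}{2N_i}} .$$

For the optimal weights, the first term equals $2\Psi$.

*Restricted policy classes.* Suppose policies must lie in a class $\Pi$, such as the log-linear class of [1]. Let $\pi^*\in\Pi$ be any comparator with coefficient at most $C$. If $\hat\pi^{(i)}$ maximizes $\inf_{T'}\{V_{T',\pi}-\mathcal L_i(T')\}$ over $\Pi$, then Eq. (9) gives

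$$V_{T,\pi^*}-V_{T,\hat\pi^{(i)}}\le\sup_{T'}\{\kappa\varepsilon(T')+\mathcal L_i(T')-\mathcal L_i(T)\}.$$

Section 5.2.3 and Eq. (10) then give $\Delta_G\le2F(w)$ with probability at least $1-\delta$.

Next, we make $\Psi$ explicit. The last term of Eq. (5) is the maximum of $\sum_{i,e}y_ew_{ie}$ over *prices* $y\ge0$ with $\sum_ey_e=u$. This set is compact and convex, and the resulting objective is continuous, convex in $w$ and linear in $y$. Sion's minimax theorem [21] gives

$$\Psi=\max_y\sum_i\psi_i(y),\qquad\psi_i(y)=\min_{w_i}\Big\{\frac1{1+h\|w_i\|_1}+D\|w_i\|_\infty+\sum_ey_ew_{ie}\Big\}.\tag{11}$$

The minimum is attained and $w_i=0$ is feasible, so $0<\psi_i\le1$. For nonempty $A\subseteq S_i$, take $w_i=s\mathbf 1_A/|A|$, use $1/(1+hs)\le1/(hs)$, and optimize $s$. This yields

$$\psi_i(y)\le2\sqrt{\frac{D+\sum_{e\in A}y_e}{h|A|}}.\tag{12}$$

**Corollary 1.** For arbitrary sets $S_i$,

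$$\sum_i\min\Big\{1,\kappa\sqrt{\tfrac D{n_i}+\tfrac u{IkH}}\Big\}\le\Psi\le\sum_i\min\Big\{1,2\kappa\sqrt{\tfrac{D+u}{n_i}}\Big\}.\tag{13}$$

Under the exchange rule in Eq. (4), also $\Psi\le16\kappa\sqrt{I(\bar\alpha D+u)/(kH)}$. In that case, with optimal weights, $\zeta=0$ and $N_i=n_i$, the group gap in the original reward units is at most

$$\frac{R_{\max}}{(1-\gamma)^2}\sqrt{\frac I{kH}}\Big[64\sqrt{C\big(\bar\alpha D+\ln(1/\delta)\big)}+3\sqrt{\bar\alpha\ln|\mathcal A|}\Big]$$

with probability at least $1-\delta$.

*Proof.* For the upper bound in Eq. (13), use $\tau\le\sum_i\|w_i\|_\infty$. Each vehicle takes either $w_i=0$ or the constant weight $(h|S_i|(D+u))^{-1/2}$ on $S_i$. For the lower bound, take $y_e=u/(Ik)$ and use $\|w_i\|_\infty\ge\|w_i\|_1/|S_i|$ together with

$$\min_{s\ge0}\Big\{\frac1{1+hs}+bs\Big\}=2x-x^2\ge x,\qquad x=\min\{1,\sqrt{b/h}\}.\tag{14}$$

For the bound involving $\bar\alpha$, fix $y$. In episode $\ell$, order the vehicles by increasing price $y_{(j,\ell)}$. Let $A_{i\ell}$ contain the episode-$\ell$ batches of $i$ and of its earlier neighbors, and put $m_{i\ell}=|A_{i\ell}|$.

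The vehicles with $m_{i\ell}\le m$ can be greedily colored with $m$ colors, so there are at most $m\alpha_\ell$ of them. Hence the $r$-th smallest $m_{i\ell}$ is at least $r/\alpha_\ell$, and

$$\sum_im_{i\ell}^{-1/2}\le2\sqrt{\alpha_\ell I}.\tag{15}$$

Put $x_{i\ell}=\sqrt{D/(km_{i\ell})}+\sqrt{y_{(i,\ell)}}$ and $\bar x_i=\frac1k\sum_\ell x_{i\ell}$. At least $k/2$ episodes satisfy $x_{i\ell}\le2\bar x_i$. Let $A$ be the union of their sets $A_{i\ell}$. Then $|A|\ge D/(8\bar x_i^2)$, and every price in $A$ is at most $4\bar x_i^2$. Eq. (12) gives $\psi_i\le2\sqrt{12/h}\,\bar x_i$. By Eq. (15) and the Cauchy–Schwarz inequality,

$$\sum_i\bar x_i\le2\sqrt{\bar\alpha ID/k}+\sqrt{Iu/k}\le\sqrt{5I(\bar\alpha D+u)/k}.$$

The bound on $\Psi$ follows because $2\sqrt{60}<16$. Finally, $n_i\ge H\sum_\ell m_{i\ell}$, so Jensen's inequality and Eq. (15) give $\sum_in_i^{-1/2}\le2\sqrt{\bar\alpha I/(kH)}$. This bounds the actor term. ∎

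When $u\le D$, the two sides of Eq. (13) agree within a factor $2\sqrt2$. In that regime a vehicle needs no network information beyond its own sample count.

### 5.4 Group PAC Lower Bound

We now turn an optimal price vector into a hard instance. Vehicles reach different accuracies, so the unknown parameter has one level of detail for each accuracy. The price of a batch determines which levels are erased from it. Since the prices sum to $\ln(1/\delta)$, the erasure is a deviation that a PAC guarantee cannot ignore.

Let $\gamma\ge1/2$ and $\delta\le1/16$, and let $y$ maximize Eq. (11). The set $\mathcal U=\{i:\psi_i\ge\Psi/(2I)\}$ satisfies $\sum_{i\in\mathcal U}\psi_i\ge\Psi/2$. Put $\omega_j=4^{-j}$, and assign to each $i\in\mathcal U$ the level $j(i)\ge1$ with

$$\psi_i/12<\omega_{j(i)}\le\psi_i/3 .$$

Since $\Psi/(2I)\le\psi_i\le\Psi$ on $\mathcal U$, at most $\Lambda=2+\log_4(2I)$ levels occur.

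Take the nested family of Appendix B on these levels, with $p=\lfloor D\rfloor$. By Lemma 5 it satisfies Assumption 2, and it has $\ln|\mathcal M|\le D\Lambda$. Let batch $e$ retain exactly the levels with $h\omega_j^2>y_e$, and let $\mathbb Q_\sigma$ be the resulting data law. Write $\mathbb P_\sigma$ for the true data law.

*Vehicles cannot learn their levels under $\mathbb Q_\sigma$.* Fix $i\in\mathcal U$ and put $\omega=\omega_{j(i)}$. Suppose $m\ge1$ batches of $S_i$ retain level $j(i)$. Their prices are below $h\omega^2$, so Eq. (12) gives

$$3\omega\le\psi_i\le2\sqrt{D/(hm)+\omega^2}.$$

Thus $mh\omega^2\le D\le2p$, which is the hypothesis of Lemma 6. For any algorithm, that lemma supplies $\sigma$ and $W\in[0,1]$ with $\mathbb E_{\mathbb Q_\sigma}W\ge3/8$. The event $E=\{W\ge1/8\}$ then has $\mathbb Q_\sigma(E)\ge2/7$. On $E$,

$$\Delta_G\ge2^{-10}\sum_{i\in\mathcal U}\omega_{j(i)}>2^{-10}\,\Psi/24>2^{-15}\Psi .$$

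*The event is not too rare under $\mathbb P_\sigma$.* The levels erased from $e$ have $\omega_j\le\sqrt{y_e/h}$. Summing a geometric series gives

$$\|\theta^e_\sigma-\theta_\sigma\|\le\frac43\cdot\frac1{8\kappa}\sqrt{\frac{y_e}h}=\frac16\sqrt{\frac{y_e}H}.$$

Each batch is generated from $2H$ Gaussian vectors with identity covariance. Viewing both laws on these vectors,

$$\mathbb E_{\mathbb P_\sigma}\Big(\frac{d\mathbb Q_\sigma}{d\mathbb P_\sigma}\Big)^2=\exp\Big(2H\sum_e\|\theta^e_\sigma-\theta_\sigma\|^2\Big)\le e^{u/18}.$$

The Cauchy–Schwarz inequality now gives $\mathbb P_\sigma(E)\ge\frac4{49}\delta^{1/18}$, which exceeds $\delta$ for $\delta\le1/16$. This proves the following theorem.

**Theorem 2** (Matching lower bound). Let $\gamma\in[1/2,1)$, $C,D\ge1$ and $\delta\le1/16$, and let $I,k,H$ and the sets $S_i$ be arbitrary. There are a behavior policy and a class $\mathcal M$ with $\ln|\mathcal M|\le D\Lambda$ such that Assumptions 1 and 2 hold for every $T\in\mathcal M$, and every algorithm satisfies

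$$\max_{T\in\mathcal M}\ \mathbb P_T\big(\Delta_G>2^{-15}\Psi(D,u)\big)>\delta .$$

Theorems 1 and 2 place the minimax $(1-\delta)$-quantile of the group gap between $2^{-15}\Psi$ and $2\Psi$.

Suppose complexity is instead measured by $\ln|\mathcal M|\le L$, with $L\ge\Lambda$. Dividing the weights by $\sqrt\Lambda$ shows that $\Psi(L,u)\le\sqrt\Lambda\,\Psi(L/\Lambda,u)$. Hence $\Psi(L,u)$ is optimal within a factor $O(\sqrt{\log(2I)})$. The next subsection shows that such a factor is real.

### 5.5 Expected Group Gap for Finite Classes

A finite class has only $\ln|\mathcal M|$ nats of uncertainty, so it cannot be maximally hard at every sample size at once. To exploit this, let $\ln|\mathcal M|\le L$ and define

$$b_t=\sum_i\frac{\mathbf 1\{t\le n_i\}}{n_i},\qquad\Sigma^2=\sum_tb_t^2=\sum_{i,i'}\frac1{\max\{n_i,n_{i'}\}},\qquad\lambda_t=\frac{\sqrt L}{\kappa\Sigma}\,b_t .$$

Each vehicle reads its transitions $z_1,\dots,z_{n_i}$ once, starting from the uniform distribution $q_1$ on $\mathcal M$. At step $t$, it chooses a stationary policy $\pi_t$ maximizing $\mathbb E_{T'\sim q_t}V_{T',\pi}$ and sets

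$$q_{t+1}(T')\propto q_t(T')\sqrt{T'(z_t)}\,\exp(-\lambda_tV_{T',\pi_t}).$$

It outputs the uniform mixture of $\pi_1,\dots,\pi_{n_i}$. All vehicles apply the same rule to identically distributed streams. Therefore $\mathbb E\Delta_G=\sum_tb_t\,\mathbb EG_t$, where $G_t=V_{T,\pi^*}-V_{T,\pi_t}$ is the gap on one generic stream.

Put $g(T')=V_{T',\pi_t}-V_{T,\pi_t}$, whose range has length at most one. By the choice of $\pi_t$ and Eq. (9),

$$G_t\le\kappa\,\mathbb E_{q_t}\varepsilon+\mathbb E_{q_t}g .$$

Conditionally on the past, Jensen's inequality and Eq. (3) give

$$\mathbb E_{z_t}\ln\frac{q_{t+1}(T)}{q_t(T)}\ge-\ln\mathbb E_{q_t}\big[(1-\tfrac12\varepsilon^2)e^{-\lambda_tg}\big]\ge\tfrac14\mathbb E_{q_t}\varepsilon^2+\lambda_t\mathbb E_{q_t}g-\tfrac14\lambda_t^2 .$$

The second step uses the Cauchy–Schwarz inequality, the bound $(1-\varepsilon^2/2)^2\le1-\varepsilon^2/2$, and Hoeffding's lemma for $e^{-2\lambda_tg}$. Since $\lambda_t\kappa\varepsilon\le\lambda_t^2\kappa^2+\varepsilon^2/4$ and $\kappa\ge1$,

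$$\lambda_t\,\mathbb EG_t\le\mathbb E\ln\frac{q_{t+1}(T)}{q_t(T)}+\frac54\kappa^2\lambda_t^2 .$$

The logarithms telescope to at most $L$, and $\kappa^2\sum_t\lambda_t^2=L$. Hence $\mathbb E\Delta_G\le\frac94\kappa\Sigma\sqrt L$. If a maximizer $\pi_t$ does not exist, a sufficiently accurate approximate one gives the constant $3$. Together with the lower bound in Appendix C, this proves the following theorem.

**Theorem 3** (Minimax expected group gap). Under Assumptions 1 and 2 with $\ln|\mathcal M|\le L$, the procedure above satisfies

$$\mathbb E\Delta_G\le3\kappa\sqrt{L\sum_{i,i'}\frac1{\max\{n_i,n_{i'}\}}}.$$

Conversely, let $\gamma\ge1/2$, $L\ge2\ln(2I)$ and $kH\ge\kappa^2L$. For any sets $S_i$, there is such a class on which every algorithm has $\max_T\mathbb E_T\Delta_G\ge2^{-11}\kappa\Sigma\sqrt L$.

## 6 Network Examples and Comparisons

The comparisons below are analytical. In them, $kH$ is large enough that no truncation at $1$ is active, and the optimization error is negligible.

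### 6.1 Regular Graphs

Suppose every closed neighborhood has size $m$ in every episode. Uniform weights and uniform prices give the same value, so Eq. (14) yields

$$\Psi=I(2x-x^2),\qquad x=\min\Big\{1,\kappa\sqrt{\frac{D/m+u/I}{kH}}\Big\}.$$

All $\psi_i$ coincide, so Theorem 2 uses a single level and has $\ln|\mathcal M|\le D$. On these graphs the rate is therefore also exact in terms of $\ln|\mathcal M|$.

We next compare with confidence sets. Call a method *calibrated* if, whenever $C_{\pi^*}=0$, each vehicle outputs an optimal policy with probability at least $1-\delta$. Max-min optimization over any subset of $\mathcal M$ that contains $T$ with probability $1-\delta$ is calibrated, because all models then agree on the value of $\pi^*$. This includes `CPPO` and the max-min problem underlying `MA-PMBRL`. Appendix C proves the following.

**Proposition 1.** Let $\gamma\ge1/2$, $C\ge1$, $\delta\le1/16$ and $n_i\le n$ for all $i$. There is a two-model class, with $C_{\pi^*}\le C$ under both models, such that under one of them every calibrated method has

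$$\Delta_G\ge2^{-8}I\min\{1,\kappa\sqrt{u/n}\}$$

with probability at least $1/3$.

With $n=mkH$ and $D=1$, the ratio of this bound to $\Psi$ has order $\sqrt{\min\{u,I/m\}}$. Thus no sharper analysis of these methods can reach Eq. (2). Any method whose guarantee is proportional to the unknown $\sqrt{C_{\pi^*}}$ on all instances is also calibrated, which explains why our weights use a prior bound $C$.

### 6.2 Star Graphs

Suppose each leaf weights its own batches and the hub's batches equally. The hub's load and Eq. (14) then force

$$F(w)\ge(I-1)\kappa\sqrt{u/(2kH)}.$$

If every vehicle uses only its own batches, suitable weights give $F(w)\le2\kappa\sqrt{I(ID+u)/(kH)}$. For $D=1$ and $u=I$, this is smaller by a factor of order $\sqrt I$. At high confidence, the program therefore downweights widely shared data.

### 6.3 Platoons of Unequal Sizes

For $j=0,\dots,J$, take $2^{J-j}$ disjoint static cliques of size $4^j$. Then $I\asymp4^J$ and $\bar\chi\asymp2^J$, while

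$$\sum_in_i^{-1/2}=\frac{(J+1)2^J}{\sqrt{kH}},\qquad\Sigma^2=\frac{4^J}{kH}\sum_{j,j'}2^{-|j-j'|}.$$

Table 2 compares the resulting network factors.

**Table 2. Network factors, omitting $(kH)^{-1/2}$.**

| Guarantee | Factor |
|---|---|
| Square-root term of [1] | $I^{3/4}$ |
| `CPPO` on each vehicle, Eq. (1) | $\sqrt I\,\log I$ |
| Theorem 3 (optimal in expectation) | $\sqrt{I\log I}$ |

## 7 Conclusion and Discussion

We have characterized the minimax group PAC rate of MBRL with sample exchange under partial coverage. The primal solution of one convex program gives the algorithm's weights, and the dual solution gives a matching hard instance. Relative to [1], the guarantee has no error floor, no fourth-root term and no polynomial dependence on $|\mathcal A|$. Relative to the benchmark in Eq. (1), it shares the cost of confidence across the fleet. For finite classes, Theorem 3 also shares the cost of complexity.

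Several limitations remain. The optimal weights require a bound $C$ and, when $\ln(1/\delta)>D$, knowledge of the contact pattern. The critic is an oracle, and we do not prove that gradient methods implement it. The analysis retains the i.i.d. sampling model of [1]. Finally, when complexity is measured by $\ln|\mathcal M|$ rather than $D$, a factor $O(\sqrt{\log I})$ remains open for small $\delta$ on irregular graphs.

## Appendix A: Useful Lemmas

**Lemma 2** (Exponential weights, Theorem 2.2 of [22]). For any gains $g_1,\dots,g_N\in[0,1]^{\mathcal A}$, exponential weighting from the uniform distribution with $\eta=\sqrt{8\ln|\mathcal A|/N}$ has regret at most $\sqrt{N\ln|\mathcal A|/2}$ against every fixed distribution on $\mathcal A$.

**Lemma 3** (Finner's inequality [15]). Let $(\xi_e)$ be finitely many independent random elements. Let $f_1,\dots,f_M\ge0$, where $f_a$ depends only on $(\xi_e)_{e\in A_a}$. If $x_a>0$ and $\sum_{a:\,e\in A_a}x_a\le1$ for every $e$, then

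$$\mathbb E\prod_af_a^{x_a}\le\prod_a(\mathbb Ef_a)^{x_a}.$$

**Lemma 4** (Infinite classes). Put $n_0=IkH$. If $\mathcal M$ is covered by $N$ density brackets $[l,U]$ with $\mathbb E_\rho\int(U-l)\le n_0^{-2}$, then $D=\ln N+2$ is admissible.

*Proof.* Choose a model $T^\circ$ in each bracket that contains one. Every model $T'$ in that bracket satisfies $\sqrt{T'}\le\sqrt{T^\circ}+\sqrt{U-l}$ and $\varepsilon(T')^2\le\varepsilon(T^\circ)^2+n_0^{-2}$. Also $\mathbb E\sqrt{(U-l)/T}\le1/n_0$. By Eq. (3), the bracket contributes at most $\exp(n/n_0+n/(4n_0^2))\le e^2$ to the expectation in Definition 2. ∎

## Appendix B: The Hard Model Classes

Let $\gamma\ge1/2$, and let $\Theta$ be a finite subset of $\mathbb R^p$. The actions are the elements of $\Theta$ and a *probe* action. The states are the initial state $s_0$, the points of $\mathbb R^p$, a state $g_v$ for each $v\in\Theta$, and an absorbing state $\dagger$ with reward $0$. For $\theta\in\Theta$, define $T_\theta$ as follows.

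- Probing at $s_0$, or taking any action in $\mathbb R^p$, gives reward $0$ and a next state drawn from $\mathcal N(\theta,\mathbf I_p)$.
- Taking action $v\in\Theta$ at $s_0$ gives reward $0$ and leads to $g_v$.
- At $g_v$, every action gives reward $1-\gamma$. The state moves to $\dagger$ with probability $(1-\gamma)c_\theta(v)$ and otherwise stays, where $c_\theta(v)=\frac13\min\{1,\kappa\|v-\theta\|\}$.

The behavior policy always probes, and $\rho$ is its occupancy measure. A logged transition can be generated from two independent $\mathcal N(\theta,\mathbf I_p)$ vectors $s,s'$, by replacing $s$ with $s_0$ independently with probability $1-\gamma$. For lower bounds, we may thus reveal $2H$ independent Gaussian vectors per batch.

**Lemma 5.** Let $\mathcal M=\{T_\theta:\theta\in\Theta\}$ and $T=T_\theta$. Then $C_{\pi^*}\le C$, and every $D\ge p$ is admissible. Moreover, any policy has gap at least $\frac1{16}\mathbb E\min\{1,\kappa\|v-\theta\|\}$, where $v$ is its first action and a probe is read as a fixed element of $\Theta$.

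*Proof.* Action $v$ has value $\gamma/(1+\gamma c_\theta(v))$, so $v=\theta$ is optimal. The gap of $v$ is

$$\frac{\gamma^2c_\theta(v)}{1+\gamma c_\theta(v)}\ge\frac3{16}c_\theta(v),\tag{16}$$

and the gap of probing is $\gamma\ge1/2$. This proves the last claim.

For $x=\|\theta'-\theta\|$, we have $\varepsilon(T_{\theta'})=2\Phi(x/2)-1$, where $\Phi$ is the standard normal distribution function. This expression is concave in $x$ and exceeds $1/3$ at $x=1$. Hence

$$\tfrac13\min\{1,x\}\le\varepsilon(T_{\theta'})\le x/\sqrt{2\pi}.$$

On the support of $d^*$, the two models differ only at $g_\theta$. Their TV distance there is $(1-\gamma)c_{\theta'}(\theta)\le\sqrt C\,\varepsilon(T_{\theta'})$, because $\kappa\ge1$. Thus $C_{\pi^*}\le C$.

Finally, put $\nu=\sqrt n(\theta'-\theta)$ and $\xi=n^{-1/2}\sum_t(s_t'-\theta)\sim\mathcal N(0,\mathbf I_p)$. Then

$$\sum_tY_{z_t}(T_{\theta'})\le\tfrac12\langle\nu,\xi\rangle-\big(\tfrac14-\tfrac1{8\pi}\big)\|\nu\|^2\le\tfrac12\langle\nu,\xi\rangle-\tfrac16\|\nu\|^2\le\tfrac38\|\xi\|^2,$$

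and $\mathbb Ee^{3\|\xi\|^2/8}=2^p\le e^p$. ∎

We now choose $\Theta$. Take finitely many levels $j$, each with an amplitude $\omega_j\in(0,1]$ and an integer $p_j\ge1$. For a sign array $\sigma=(\sigma_{jl})$, put

$$\theta_\sigma=\frac1{8\kappa}\sum_j\frac{\omega_j}{\sqrt{p_j}}\sum_{l=1}^{p_j}\sigma_{jl}\,\mathbf e_{jl}.$$

We use two layouts:

- In the *split* family, all the vectors $\mathbf e_{jl}$ are orthonormal.
- In the *nested* family, $\omega_j=4^{-j}$, $p_j=p$, and $\mathbf e_{jl}$ is the $l$-th basis vector of $\mathbb R^p$.

Let $f_j(\sigma,\sigma')$ be the fraction of level-$j$ signs on which two arrays differ. Both families satisfy

$$\kappa\|\theta_\sigma-\theta_{\sigma'}\|\ge\tfrac18\omega_j\sqrt{f_j(\sigma,\sigma')}\ge\tfrac18\omega_jf_j(\sigma,\sigma').\tag{17}$$

This is immediate in the split case. In the nested case, consider a coordinate whose signs differ at level $j$, and let $j'\le j$ be its first differing level. The two signed sums differ by at least $2\omega_{j'}-2\omega_{j'}/3\ge\omega_j$. Summing squares over such coordinates gives Eq. (17).

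Let each batch $e$ *retain* a fixed set of levels, and let $\theta^e_\sigma$ be the part of $\theta_\sigma$ on those levels. Under $\mathbb Q_\sigma$, the batches are independent and the Gaussian vectors of batch $e$ have mean $\theta^e_\sigma$.

**Lemma 6.** Assign a level $j(i)$ to each vehicle in a nonempty set $\mathcal U$. Suppose that at most $2p_{j(i)}/(h\omega_{j(i)}^2)$ batches of $S_i$ retain level $j(i)$. Then for every algorithm there are an array $\sigma$ and a function $W\in[0,1]$ of the outputs such that $\mathbb E_{\mathbb Q_\sigma}W\ge3/8$, and the group gap in $T_{\theta_\sigma}$ always satisfies

$$\Delta_G\ge2^{-7}\,W\sum_{i\in\mathcal U}\omega_{j(i)} .$$

*Proof.* The first action of $\hat\pi^{(i)}$ defines a random array $\hat\sigma^{(i)}$. Let $W_i$ be the mean of $f_{j(i)}(\sigma,\hat\sigma^{(i)})$ over that action. By Lemma 5 and Eq. (17), vehicle $i$ has gap at least $2^{-7}\omega_{j(i)}W_i$.

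Write $j=j(i)$, and let $m$ batches of $S_i$ retain level $j$. Flipping one level-$j$ sign changes the law of vehicle $i$'s data by a Kullback–Leibler divergence of

$$2Hm\cdot\frac12\Big(\frac{\omega_j}{4\kappa\sqrt{p_j}}\Big)^2=\frac{mh\omega_j^2}{16p_j}\le\frac18 .$$

By Pinsker's inequality, the TV distance is at most $1/4$. For uniform $\sigma$, each such sign is therefore guessed wrongly with probability at least $3/8$.

Let $W$ be the average of the $W_i$ with weights proportional to $\omega_{j(i)}$. The mean of $\mathbb E_{\mathbb Q_\sigma}W$ over $\sigma$ is at least $3/8$, so some $\sigma$ attains that bound. ∎

## Appendix C: Remaining Lower Bounds

### C.1 Lower Bound in Theorem 3

Put $\nu_j=2^jkH$, $\mathcal U_j=\{i:\nu_j/2\le n_i<\nu_j\}$ and $\beta_j=|\mathcal U_j|/\sqrt{\nu_j}$. Since $kH\le n_i\le IkH$, at most $\log_2(2I)$ groups are nonempty. Moreover,

$$\Sigma^2\le2\sum_{j,j'}\beta_j\beta_{j'}2^{-|j-j'|/2}\le12\|\beta\|_2^2 .$$

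Use the split family with one level per nonempty group, where

$$p_j=\Big\lceil\frac{L\beta_j^2}{2\|\beta\|_2^2}\Big\rceil,\qquad\omega_j=\kappa\sqrt{p_j/\nu_j}.$$

Then $\ln|\mathcal M|\le(\ln2)\big(L/2+\log_2(2I)\big)\le L$. Also $\omega_j\le1$, since $p_j\le2L$ and $\nu_j\ge2\kappa^2L$.

Let every batch retain every level, so that $\mathbb Q_\sigma$ is the true data law. A vehicle $i\in\mathcal U_j$ has $|S_i|h\omega_j^2=n_ip_j/\nu_j\le p_j$. Lemma 6 therefore gives, for some $\sigma$,

$$\mathbb E\Delta_G\ge\frac38\,2^{-7}\kappa\sum_j\beta_j\sqrt{p_j}\ge\frac38\,2^{-7}\kappa\Sigma\sqrt{L/24}\ge2^{-11}\kappa\Sigma\sqrt L.\qquad∎$$

### C.2 Proof of Proposition 1

Use the MDP of Appendix B with $p=1$ and two non-probe actions, *safe* and *risky*. The Gaussian mean is $0$ under $T_0$ and $x=\sqrt{u/(4n)}$ under $T_1$. Put $c_0=\frac13\min\{1,\kappa x\}$ and redefine $c_\theta(v)$ as follows. The safe action has parameter $c_0/2$ in both models. The risky action has parameter $c_0$ in $T_0$ and $0$ in $T_1$.

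Under $T_0$, the safe action is uniquely optimal and $C_{\pi^*}=0$. Under $T_1$, the risky action is optimal, and $C_{\pi^*}\le C$ as in Lemma 5.

Let $E_i$ be the event that vehicle $i$'s output does not choose the safe action with probability one. Calibration gives $\mathbb P_0(E_i)\le\delta$. The vehicle sees at most $2n$ Gaussian variables, so the Cauchy–Schwarz inequality gives

$$\mathbb P_1(E_i)\le\big(\delta e^{2nx^2}\big)^{1/2}=\delta^{1/4}\le\tfrac12 .$$

Under $T_1$, the fraction of vehicles that surely choose the safe action thus has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. By Eq. (16), each of these vehicles has gap at least $3c_0/32\ge2^{-6}\min\{1,\kappa\sqrt{u/n}\}$. ∎

## References

[1] R. Wen, R. Li, X. Xu, and Z. Zhao, "Multi-agent uncertainty-aware pessimistic model-based reinforcement learning for connected autonomous vehicles," arXiv:2503.20462, 2025.

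[2] M. Uehara and W. Sun, "Pessimistic model-based offline reinforcement learning under partial coverage," *ICLR*, 2022.

[3] M. Hong, Z. Zhang, Y. Wu, and Y. Xu, "MoMA: Model-based mirror ascent for offline reinforcement learning," arXiv:2401.11380, 2024.

[4] J. Lidard, U. Madhushani, and N. E. Leonard, "Provably efficient multi-agent reinforcement learning with fully decentralized communication," arXiv:2110.07392, 2021.

[5] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," *COLT*, 2016.

[6] J. Woo, L. Shi, G. Joshi, and Y. Chi, "Federated offline reinforcement learning: Collaborative single-policy coverage suffices," *ICML*, 2024.

[7] H. Lan, N. Yang, and D. Yuan, "A structural theory of actor-critic decoupling in federated offline reinforcement learning," arXiv:2612.08702, 2026.

[8] G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei, "Settling the sample complexity of model-based offline reinforcement learning," *Ann. Statist.*, 2024.

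[9] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, "Model-based RL as a minimalist approach to horizon-free and second-order bounds," arXiv:2408.08994, 2024.

[10] S. Xi and T. Xie, "Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation," arXiv:2612.22753, 2026.

[11] H. Liu, B. Snyder, and C.-Y. Wei, "On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage," arXiv:2602.12107, 2026.

[12] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal, "Bellman-consistent pessimism for offline reinforcement learning," *NeurIPS*, 2021.

[13] M. Rigter, B. Lacerda, and N. Hawes, "RAMBO-RL: Robust adversarial model-based offline reinforcement learning," *NeurIPS*, 2022.

[14] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

[15] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 1992.

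[16] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Struct. Algorithms*, 2015.

[17] A. Agarwal and T. Zhang, "Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity," *NeurIPS*, 2022.

[18] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] T. Ma, K. A. Verchand, and R. J. Samworth, "High-probability minimax lower bounds," arXiv:2406.13447, 2024.

[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[22] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
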